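# Generalization on graphs without stable sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for graph-dependent and graph-mixing data are usually obtained by extracting large stable sets, that is, large groups of (nearly) mutually independent examples. We show that such groups are not needed, and we determine which patterns of independence are. There are graphs of order $n$ with no stable set of size three on which every class of VC dimension $d$ has expected generalization gap $O(d\,n^{-c/d})$, although the chromatic bounds are vacuous. At constant accuracy, the order of these graphs is optimal up to a factor $\log d$ in the exponent. More generally, in the graph-mixing model, a fixed graph $F$ can be excluded from the pattern of independent pairs without preventing VC classes from generalizing if and only if $F$ contains an odd cycle. For finite classes, any cycle suffices. The proofs replace colorings with random training and validation splits, built from a sparse sampler for VC classes.

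## 1 INTRODUCTION

Suppose that a classifier is trained on the records of a closely knit community. Many pairs of its members have nothing to do with each other. Yet among any three people at least two are related, and related people may influence each other's records arbitrarily. However large the data set is, it contains no three examples known to be independent. Can the training error still be trusted?

For i.i.d. data, the training error of a binary class is uniformly reliable exactly when the class has finite VC dimension (Vapnik and Chervonenkis, 1971). A common model for dependent data places the examples on a graph $G$ whose non-adjacent vertices are independent. Abélès et al. (2024) relaxed this to *graph-mixing*, where dependence decays with graph distance, and proved bounds in terms of fractional chromatic numbers. They asked whether finer graph properties can replace these numbers, and proposed training on a largest stable set as one refinement. Both approaches need many mutually independent examples, and neither says anything about the community above.

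We show that this requirement belongs to the method and not to the problem. Call the complement $\overline G$ the *independence graph*, so that stable sets of $G$ are cliques of $\overline G$. Our results are as follows.

- **Stable sets are unnecessary.** There are triangle-free independence graphs on which all classes of VC dimension $d$ generalize at a polynomial rate (Theorem 1). On an explicit triangle-free graph, every distribution-free bound on the expected uniform deviation of $m$ i.i.d. examples holds up to a factor two and an additive $1/m$ (Theorem 2).
- **The necessary patterns are exactly the bipartite ones.** If VC classes generalize along a sequence of graphs, the independence graphs must eventually contain every bipartite graph. Every other graph can be avoided. For finite classes, the necessary patterns are exactly the forests (Theorem 3).
- **Concentration does not imply learnability.** There are dependency graphs on which each empirical loss concentrates at a polynomial rate, while no algorithm learns a class of VC dimension four (Theorem 4).

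The upper bounds come from one observation. It suffices to draw two sets of vertices, with no edges of $G$ between them, each of which resembles the whole data set. Dependence *within* either set is then harmless. The main work is to fit enough of these pairs into a graph without creating triangles or other short odd cycles.

The coloring method goes back to Janson (2004) and parallels the blocking technique of Yu (1994). It gave the Rademacher bounds of Usunier et al. (2005) and the PAC-Bayes bounds of Ralaivola et al. (2010); see Zhang and Amini (2024) for a survey. Abélès et al. (2024) combined it with the online-to-PAC conversion of Lugosi and Neu (2023) through *sheltered* learners, which act at a vertex using only distant data. Gatmiry and Schneider (2024) studied regret under similar visibility constraints. Our argument also uses a sheltered learner, but one that follows neither a time order nor a coloring. Separating training from validation data by a buffer is an old idea (Burman et al., 1994).

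In other dependence models, the VC theorem is known to survive. Adams and Nobel (2010) proved it for stationary ergodic sequences. Dagan et al. (2019) proved learnability under Dobrushin's condition, and Chen et al. (2026) obtained uniform convergence there with optimal rates. These results do not cover our setting, where almost all pairs of examples may be strongly dependent. To our knowledge, no earlier result gives uniform convergence for all VC classes on graphs whose stable sets have bounded size.

Finally, our sampler draws on pseudorandomness. Limited independence was used to approximate set systems by Goodrich and Ramos (1997), and reusing a seed block by block is familiar from extractors (Nisan and Zuckerman, 1996). Sparse samplers for VC classes are close in spirit to the Banach-space expanders of Lafforgue (2009) and Mendel and Naor (2014). Our construction is elementary and does not use their results.

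## 2 THE GENERALIZATION PROBLEM

Let $G$ be a graph on a set $V$ of $n$ vertices, and let $(Z_v)_{v\in V}$ be examples in a space $\mathcal Z$ with common marginal $\mu$. A *class* consists of a countable hypothesis set $\mathcal W$ and a loss $\ell:\mathcal W\times\mathcal Z\to[0,1]$. It has *VC dimension* $d$ if the functions $\ell(w,\cdot)$ are binary and have VC dimension $d$. This includes classifiers of VC dimension $d$ under the zero-one loss. Write

$$\mathcal L(w)=\int\ell(w,z)\,\mathrm d\mu(z),\qquad \widehat{\mathcal L}_n(w)=\frac1n\sum_{v}\ell(w,Z_v),\qquad X_v(w)=\mathcal L(w)-\ell(w,Z_v).$$

We study the *generalization gap*

$$\Gamma=\sup_{w\in\mathcal W}\big(\mathcal L(w)-\widehat{\mathcal L}_n(w)\big)_+ .$$

For every algorithm, randomized or not, the population loss exceeds the empirical loss by at most $\Gamma$. Throughout, $c$ and $C$ denote positive absolute constants.

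### 2.1 Graph-mixing samples

Let $\mathcal F_{v,r}=\sigma(Z_u:\mathrm{dist}_G(u,v)\ge r)$.

**Assumption 1.** There is a non-negative, non-increasing sequence $(\phi_r)_{r\geq1}$ such that $\mathbb E[X_v(w)\mid\mathcal F_{v,r}]\le\phi_r$ for all $v$, $w$ and $r$.

Abélès et al. (2024) state this condition with the $\sigma$-field generated by the distant losses of the single hypothesis $w$. We condition on the distant examples. This makes a hypothesis chosen from those examples measurable, as their reduction and ours both require.

A sample is *$G$-centered* if Assumption 1 holds with $\phi_2=0$. Since $X_v(w)$ has mean zero, this says that $\mathbb E[X_v(w)\mid\mathcal F_{v,2}]=0$. The graph $G$ is a *dependency graph* if any two disjoint vertex sets with no edge between them index independent families. In that case the sample is $G$-centered for every class.

**Definition 1.** A class *generalizes* on a sequence of graphs $(G_j)$ if the supremum of $\mathbb E\Gamma$ over all $G_j$-centered samples, with arbitrary marginal, tends to zero.

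### 2.2 The stable-set barrier

A set of vertices is *$r$-stable* if its elements are at pairwise distance at least $r$, and *stable* if it is $2$-stable. Let $\chi_f^{(r)}$ be the least total weight of a fractional partition of $V$ into $r$-stable sets. Chromatic bounds have the form

$$\phi_r+\sqrt{\text{complexity}\cdot\chi_f^{(r)}/n}. \tag{1}$$

If $\overline G$ is triangle-free, then $\chi_f^{(r)}\ge n/2$ for all $r\ge2$, while $\phi_1$ need not be small. So (1) does not tend to zero, and restricting to a stable set leaves at most two examples.

## 3 TECHNICAL TOOLS

We first give an inequality that holds on every graph, and then construct graphs on which it is effective. Proofs omitted from this section and the next are in Appendix A.

### 3.1 A holdout inequality

For a vector $P$ on $V$, write $\langle P,f\rangle=\sum_vP(v)f(v)$. Let $\mathsf u$ be the uniform probability vector.

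**Definition 2.** A *split* is a random pair $(P,Q)$ of probability vectors on $V$, taking finitely many values and independent of the data, such that $\mathbb EP=\mathsf u$.

**Proposition 1.** *Suppose that Assumption 1 holds. Let $(P,Q)$ be a split, and let $\eta$ be the probability that the supports of $P$ and $Q$ are at distance less than $r$. With $f_w(v)=\ell(w,Z_v)$,*

$$\mathbb E\Gamma\le\phi_r+\eta+\mathbb E\sup_{w}\big|\langle P-Q,f_w\rangle\big| .$$

*Proof.* By monotone convergence we may take $\mathcal W$ finite. Adjoin a hypothesis with zero loss. This preserves Assumption 1 and the right-hand side, and makes $\Gamma=\max_w\langle\mathsf u,X(w)\rangle$. Let $w_P$ be the first maximizer of $\langle P,X(w)\rangle$. By Jensen's inequality,

$$\mathbb E\Gamma\le\mathbb E\langle P,X(w_P)\rangle\le\mathbb E\langle Q,X(w_P)\rangle+\mathbb E\max_w|\langle P-Q,f_w\rangle| .$$

Condition on the split. If the supports are at distance at least $r$, then $w_P$ is $\mathcal F_{v,r}$-measurable for each $v$ in the support of $Q$. Hence

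$$\mathbb EX_v(w_P)=\sum_w\mathbb E\big[\mathbf 1\{w_P=w\}X_v(w)\big]\le\phi_r.$$

Otherwise we use $X_v\le1$. ∎

This contains the coloring method. Take an optimal fractional partition into $r$-stable sets, draw a set with probability proportional to its weight times its size, and halve it at random. The usual VC inequality then gives $\phi_r+C(d\chi_f^{(r)}/n)^{1/2}$. But Proposition 1 also applies when both supports are cliques of $G$.

For a single hypothesis we will use the spectral argument of Lovász (1979). Let $A$ be a symmetric matrix that vanishes on the diagonal and on the edges of $G$. Suppose that $\|A-\beta J\|\le\lambda$, where $J$ is the all-ones matrix and $\beta>0$. For a $G$-centered sample and $X=X(w)$, we have $0=\mathbb EX^{\top}AX\ge\beta\,\mathbb E(\sum_vX_v)^2-\lambda n$. Therefore

$$\mathbb E\big(\mathcal L(w)-\widehat{\mathcal L}_n(w)\big)^2\le\frac{\lambda}{\beta n}. \tag{2}$$

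### 3.2 Sparse samplers

**Definition 3.** A *$(d,\varepsilon)$-sampler* on $V$ is a finite family $(P_\omega)_{\omega\in\Omega}$ of probability vectors with average $\mathsf u$ such that

$$\frac1{|\Omega|}\sum_{\omega\in\Omega}\max_{f\in\mathcal C}|\langle P_\omega-\mathsf u,f\rangle|\le\varepsilon$$

for every $\mathcal C\subseteq\{0,1\}^V$ of VC dimension at most $d$. It has *overlap at most $D$* if the support of each $P_\omega$ meets that of $P_{\omega'}$ for at most $D$ seeds $\omega'$.

Drawing $m$ independent vertices gives a sampler, but with overlap at least $n^{m-1}$. We need overlap $n^{\delta}$ for a small $\delta$ that does not depend on $d$.

Put $k=8d$. Take a prime power $q$, a set $I\subseteq\mathbb F_q\setminus\{0\}$ of size $m\ge k$, and an integer $L\geq1$. Let $V=\mathbb F_q^L$ and $\Omega=\mathbb F_q^{L+k-1}$. Each window of $k$ consecutive entries of a seed defines a polynomial

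$$p_j^\omega(t)=\omega_j+\omega_{j+1}t+\dots+\omega_{j+k-1}t^{k-1},\qquad j=1,\dots,L .$$

Let $P_\omega$ be the law of $(p_1^\omega(t_1),\dots,p_L^\omega(t_L))$, where $t_1,\dots,t_L$ are independent and uniform on $I$.

**Proposition 2.** *There is an absolute constant $C_0\ge1$ such that this family is a $\big(d,\,C_0L(d/m)^{3/8}\big)$-sampler with overlap at most $q^{k-1}m^{2L}$.*

Because the windows overlap, a seed is only $k-1$ symbols longer than a vertex. Each window nevertheless carries enough fresh randomness to sample one coordinate accurately.

### 3.3 Graphs that support a split

Pairing the seeds of a sparse sampler at random, and deleting a few pairs as in Erdős (1959), gives a graph without short odd cycles.

**Proposition 3.** *Let $g\ge3$, and consider a sampler with overlap at most $D$ and an even number $|\Omega|\ge4g$ of seeds. There are an involution $\tau$ of $\Omega$ and a graph $H$ on $V$, with no odd cycle of length at most $g$, such that the following holds. For all but $2g(4D)^g$ seeds $\omega$, the supports of $P_\omega$ and $P_{\tau(\omega)}$ are disjoint and completely joined in $H$.*

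If only triangles are to be avoided, each side of the split can be an exact i.i.d. sample of vertices.

**Proposition 4.** *For every $m\ge2$ there is an explicit triangle-free graph $H$ of order at most $\exp(Cm^2\log m)$ with the following property. There are random vertices $u_1,\dots,u_m,v_1,\dots,v_m$ such that each of the two $m$-tuples is i.i.d. uniform and, with probability at least $1-1/m$, every $u_i$ is adjacent to every $v_j$.*

## 4 GENERALIZATION WITHOUT STABLE SETS

We begin with the main upper bound.

**Theorem 1.** *For all $g\ge3$ and $d,n\ge1$, there is a graph $G$ of order $n$ such that $\overline G$ has no odd cycle of length at most $g$, and*

$$\mathbb E\Gamma\le\phi_2+gd\;n^{-c/(g^2d)}$$

*for every class of VC dimension at most $d$ and every sample satisfying Assumption 1. In particular, $G$ has no stable set of size three.*

*Proof.* Let $\varepsilon=gd\,n^{-c/(g^2d)}$, with $c$ to be chosen. If $\varepsilon\ge1$, take $G$ complete. Otherwise put $k=8d$ and $L=4gk$. Let $m$ be the least power of two with $C_0L(d/m)^{3/8}\le\varepsilon/4$, and let $q=m^{8g}$. Then

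$$\max(k,4/\varepsilon)\le m\le(gd/\varepsilon)^C.$$

Proposition 2 gives a $(d,\varepsilon/4)$-sampler on $n_0=q^L=m^{256g^2d}$ vertices, with overlap at most $q^km^{2L}=n_0^{1/(2g)}$.

Take $H$ and $\tau$ from Proposition 3, and use the split $(P_\omega,P_{\tau(\omega)})$ with $\omega$ uniform. Since $|\Omega|\ge n_0$, its supports are at distance less than two in $\overline H$ with probability

$$\eta\le2g\,4^gn_0^{-1/2}\le 1/m\le\varepsilon/4 .$$

For each realization of the data, the functions $f_w$ have VC dimension at most $d$ on $V$. Both $\omega$ and $\tau(\omega)$ are uniform, so the last term of Proposition 1 is at most $\varepsilon/2$. Thus $\mathbb E\Gamma\le\phi_2+3\varepsilon/4$ on $\overline H$.

It remains to reach order $n$. As $n=(gd/\varepsilon)^{g^2d/c}$ and $gd/\varepsilon\ge3$, a small enough absolute $c$ ensures $n\ge4n_0/\varepsilon$. Let $\overline G$ consist of $\lfloor n/n_0\rfloor$ disjoint copies of $H$ and fewer than $n_0$ isolated vertices. Each copy inherits the bound $\phi_2$ by the tower property. The gap is at most the weighted average of the gaps of the copies plus $n_0/n\le\varepsilon/4$. ∎

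The phenomenon is not limited to binary losses. For any class, let

$$\mathrm D_m=\sup_\nu\ \mathbb E_{\xi\sim\nu^m}\sup_w\Big|\frac1m\sum_{i=1}^m\ell(w,\xi_i)-\int\ell(w,z)\,\mathrm d\nu(z)\Big|,$$

where $\nu$ ranges over finitely supported distributions. Distribution-free Rademacher and covering-number bounds control this quantity.

**Theorem 2.** *For every $m\ge2$ there is an explicit graph of order at most $\exp(Cm^2\log m)$, with no stable set of size three, on which every class and every sample satisfying Assumption 1 obey*

$$\mathbb E\Gamma\le\phi_2+2\mathrm D_m+1/m .$$

*Proof.* Take the complement of the graph in Proposition 4, and apply Proposition 1 to the empirical measures of the two tuples. Given the data, each tuple indexes an i.i.d. sample from $\frac1n\sum_v\delta_{Z_v}$. The triangle inequality bounds the last term by $2\mathrm D_m$. ∎

Exponentially large graphs cannot be avoided.

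**Proposition 5.** *If $G$ has no stable set of size three and $n\le2^{d/2}$, then $\mathbb E\Gamma>0.3$ for some class of VC dimension at most $d$ and some $G$-centered sample.*

Hence, with no stable set of size three, the least order that guarantees gap $0.3$ in VC dimension $d\geq2$ lies between $2^{d/2}$ and $2^{Cd\log d}$.

We now ask which independence is indispensable. The next result shows that two large groups of examples with no edges between them must exist.

**Proposition 6.** *For every $t\geq1$ there is a class of VC dimension at most $2t$ with the following property. Whenever $\overline G$ does not contain $K_{t,t}$, some $G$-centered sample has $\Gamma=1/2$ almost surely.*

Together with Theorem 1, this identifies the necessary patterns exactly. Subgraphs need not be induced.

**Theorem 3.** *Fix a graph $F$, and consider sequences $(G_j)$ in which no $\overline{G_j}$ contains $F$ as a subgraph.*

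*(a) There is such a sequence on which every finite class generalizes if and only if $F$ contains a cycle.*

*(b) There is such a sequence on which every class of finite VC dimension generalizes if and only if $F$ contains an odd cycle.*

*Proof.* Let $t$ be the order of $F$.

(b) If $F$ has an odd cycle, take $G_j$ from Theorem 1 with $g=t$, $d=j$, and $n$ so large that the second term is at most $1/j$. Otherwise $F$ is a subgraph of $K_{t,t}$, and the class of Proposition 6 fails on every $G_j$.

(a) Suppose that $F$ has a cycle. For every prime $p\equiv1\pmod 4$, Lubotzky et al. (1988) construct $(p+1)$-regular graphs of arbitrarily large girth whose adjacency eigenvalues, apart from the largest, have modulus at most $2\sqrt p$. Use one of girth greater than $t$ as $\overline G$. By (2) with $\beta=(p+1)/n$,

$$\mathbb E\Gamma^2\le 2|\mathcal W|\sqrt p/(p+1),$$

which tends to zero as $p\to\infty$.

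Suppose instead that $F$ is a forest. Every graph of minimum degree at least $t$ contains $F$, so $\overline G$ can be greedily colored with $t$ colors. Each color class is a clique of $G$. Give all its vertices the same fair bit, independently across colors, so that $G$ is a dependency graph. For the two losses $z$ and $1-z$, we have $\Gamma=|\frac1n\sum_vZ_v-\frac12|$. Conditioning on the bit of the largest color class gives $\mathbb E\Gamma\ge1/(2t)$. ∎

Letting $g$ and $d$ grow together in Theorem 1 gives a single sequence on which all VC classes generalize and whose independence graphs have odd girth tending to infinity.

The sample in Proposition 6 has centered losses, but its examples need not have $G$ as a dependency graph. The separation between finite classes and VC classes persists for genuine dependency graphs, and for arbitrary learners.

**Theorem 4.** *For every odd prime $q$ there is a graph $G$ of order $\Theta(q^2)$, with no stable set of size three, such that:*

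*(a) every $G$-centered sample satisfies $\mathbb E(\mathcal L(w)-\widehat{\mathcal L}_n(w))^2\le4/\sqrt q$ for every $w$;*

*(b) there is a class of classifiers of VC dimension four for which every algorithm, even a randomized and improper one that knows $G$, has expected excess risk at least $1/2-2/q$ on some sample with dependency graph $G$.*

Theorems 1 and 4 thus give graphs with the same independence number, and with polynomial concentration for each hypothesis, on which VC classes behave in opposite ways.

## 5 CONCLUSION

Generalization on a graph does not require many mutually independent examples. In the graph-mixing model, it requires every bipartite pattern of independence and no other. We close with the limits of these results.

**The tightness of our bounds.** At constant accuracy, Proposition 5 leaves a factor $\log d$ in the exponent. We do not know whether the rate $n^{-c/d}$ is optimal for fixed $d$. Our bounds hold in expectation, and hence in probability by Markov's inequality. Exponentially small failure probabilities are impossible here: in the proof of Proposition 5, a single hypothesis has gap $1/2$ with probability at least $n^{-2}$.

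**Individual graphs.** Our graphs are dense and specially constructed. Theorem 3 classifies forbidden patterns, but does not characterize the individual sequences on which VC classes generalize. A natural candidate is the existence of splits that make Proposition 1 vanish, and we do not know whether this is necessary. It is also open whether Proposition 6 holds when $G$ must be a dependency graph of the examples themselves.

# Supplementary material

## A Omitted proofs

### A.1 Proof of Proposition 2

We need a uniform law under limited independence. What matters is that the error vanishes as $m$ grows while the order of independence stays fixed. The proof uses standard tools; the ghost-sample estimate also appears in Lemma 5.2 of Chen et al. (2026).

**Lemma 1.** *Let $\mathcal C$ be a family of binary functions on a finite set, with VC dimension at most $d$, where $d\ge1$. Let $m\ge8d$, and let $\xi_1,\dots,\xi_m$ be $8d$-wise independent with common law $\nu$. Then*

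$$\mathbb E\max_{f\in\mathcal C}\Big|\frac1m\sum_if(\xi_i)-\langle\nu,f\rangle\Big|\le C_0(d/m)^{3/8}.$$

*Proof.* Put $k=8d$ and $\gamma=d/m\le1/8$. By Haussler (1995), $\mathcal C$ contains a $\gamma$-net $\mathcal N$ in $L_1(\nu)$ of size at most $e(d+1)(2e/\gamma)^d$. For fixed $f$, the $k$-th moment of the deviation is the same as under full independence. By Hoeffding's inequality, its $k$-th root is at most $C\sqrt{k/m}$. The expected maximum over $\mathcal N$ is therefore at most

$$C|\mathcal N|^{1/k}\sqrt{k/m}\le C\gamma^{3/8}.$$

Let $\mathcal D$ consist of the sets $\{f\ne f'\}$, for $f,f'\in\mathcal C$, that have $\nu$-mass at most $\gamma$. Let $T=\max_{A\in\mathcal D}|\{i:\xi_i\in A\}|$. Replacing $f$ by its nearest net point changes the deviation by at most $\gamma+T/m$, so it remains to bound $\mathbb ET$.

Let $p$ be the probability that $k$ independent draws from $\nu$ lie in a common member of $\mathcal D$. When this happens, $m$ further independent draws all miss that member with probability at least $(1-\gamma)^m\ge4^{-d}$. The first $k$ positions then form a trace of $\mathcal D$ on the $m+k$ draws.

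By exchangeability, every set of $k$ positions is equally likely to be a trace. By the Sauer–Shelah lemma, there are at most $(e(m+k)/d)^{2d}\le(2e/\gamma)^{2d}$ traces. Hence $4^{-d}p\binom{m+k}{k}\le(2e/\gamma)^{2d}$, and $k$-wise independence gives

$$\mathbb E\binom Tk\le\binom mkp\le(4e/\gamma)^{2d}.$$

Since $(T/k)^k\le1+\binom Tk$, Jensen's inequality yields $\mathbb ET\le Ck\gamma^{-1/4}$. Thus $\mathbb ET/m\le C\gamma^{3/4}$, which completes the proof. ∎

Now let $\omega$ be uniform on $\Omega$. Fix $t\in I^L$ and write $y_l=p_l^\omega(t_l)$. The value $y_l$ involves $\omega_{l+k-1}$ with the nonzero coefficient $t_l^{k-1}$, and involves no later entry. So, for each $j$, the linear map

$$(\omega_j,\dots,\omega_{L+k-1})\mapsto(\omega_j,\dots,\omega_{j+k-1},\,y_{j+1},\dots,y_L)$$

is triangular and invertible. Given $y_{>j}$, the polynomial $p_j^\omega$ is therefore uniform among those of degree less than $k$. By interpolation:

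$(*)$ Given $y_{>j}$, the values $(p_j^\omega(s))_{s\in I}$ are $k$-wise independent and uniform on $\mathbb F_q$.

In particular, $(y_1,\dots,y_L)$ is uniform on $V$ for every fixed $t$. Hence the $P_\omega$ average to $\mathsf u$, and each vertex arises from exactly $q^{k-1}$ seeds for each $t$. A vertex thus lies in at most $q^{k-1}m^L$ supports. Each support has at most $m^L$ vertices, which proves the overlap bound.

For the error, let $P_\omega^{(j)}$ be the law of $(U_1,\dots,U_j,y_{j+1},\dots,y_L)$, where $t$ is uniform on $I^L$ and the $U_i$ are independent and uniform on $\mathbb F_q$. Then $P_\omega^{(0)}=P_\omega$ and $P_\omega^{(L)}=\mathsf u$. Moreover,

$$\langle P_\omega^{(j-1)}-P_\omega^{(j)},f\rangle=\mathbb E_{U_{<j},\,t_{>j}}\Big[\frac1m\sum_{s\in I}f\big(U_{<j},p_j^\omega(s),y_{>j}\big)-\frac1q\sum_{a\in\mathbb F_q}f\big(U_{<j},a,y_{>j}\big)\Big].$$

Move the absolute value and the maximum over $f$ inside the expectation, average over $\omega$, and condition on $U_{<j}$, $t_{>j}$ and $y_{>j}$. The sections $a\mapsto f(U_{<j},a,y_{>j})$ have VC dimension at most $d$. By $(*)$ and Lemma 1, step $j$ contributes at most $C_0(d/m)^{3/8}$. Summing over $j$ proves the claim. ∎

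### A.2 Proof of Proposition 3

Form a multigraph on $\Omega$. Join distinct seeds by a *blue* edge when their supports meet, and add a uniformly random perfect matching of *red* edges. Call a red edge *bad* if it lies on a cycle with at most $g$ blue edges, and *good* otherwise. A red edge and a parallel blue edge count as a cycle.

Red edges are disjoint. So a cycle with $j\ge1$ red edges and at most $g$ blue edges consists of $j\le g$ blue paths of positive length, linked by red edges. There are fewer than $2^g$ possible sequences of lengths. For each, the paths can be chosen in at most $|\Omega|^jD^g$ ways. The $j$ linking pairs are all red with probability

$$\prod_{i=1}^j(|\Omega|-2i+1)^{-1}\le(2/|\Omega|)^j.$$

The expected number of bad edges is therefore at most $g(4D)^g$. Fix a matching with no more than this many, and let $\tau$ exchange matched seeds.

For every good red edge, join its two supports completely in $H$. These supports are disjoint, since otherwise the edge would be parallel to a blue edge. This gives the required property for all but $2g(4D)^g$ seeds.

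Suppose that $H$ has a cycle $v_1,\dots,v_l$ of odd length $l\le g$. For each $i$, choose a good red edge $\omega_i\omega_i'$ with $v_i\in\operatorname{supp}P_{\omega_i}$ and $v_{i+1}\in\operatorname{supp}P_{\omega_i'}$, indices taken modulo $l$. The seeds $\omega_i'$ and $\omega_{i+1}$ are equal or joined by a blue edge. We obtain a closed walk with $l$ good red steps and at most $l$ blue steps.

As $l$ is odd, some red edge is traversed an odd number of times. The edges traversed an odd number of times form a subgraph with even degrees, so that red edge lies on a cycle of this subgraph. The cycle has at most $g$ blue edges, contradicting goodness. ∎

### A.3 Proof of Proposition 4

Choose a prime $q\in[3m^5,6m^5]$ and let $I=\{1,\dots,m\}\subset\mathbb F_q$. Let $\mathcal P$ be the space of bivariate polynomials over $\mathbb F_q$ of degree less than $m$ in each variable. A vertex is a tuple

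$$v=(a_v,M_v,R_v,C_v)\in\mathbb F_q\times\mathcal P^3,$$

so there are $q^{1+3m^2}$ vertices. One may think of $M_v$ as a matrix, and of $R_v$ and $C_v$ as lists of rows and columns that $v$ accepts from others.

Write $u\to v$ if there are $i,j\in I$ with

$$M_v(a_u,\cdot)=R_u(j,\cdot)\qquad\text{and}\qquad M_u(\cdot,a_v)=C_v(i,\cdot).$$

Call an ordered pair $(u,v)$ *linked* if $R_u(j,a_v)=C_v(i,a_u)$ for some $i,j\in I$. If $u\to z\to v$, then $(u,v)$ is linked, because for suitable $i,j$ both values equal $M_z(a_u,a_v)$.

Join $u$ and $v$ in $H$ when there is an arrow between them and neither $(u,v)$ nor $(v,u)$ is linked. There are no loops, since $u\to u$ makes $(u,u)$ linked. Every orientation of a triangle contains a directed path of length two, whose endpoints would be linked. Hence $H$ is triangle-free.

Draw $a_1,\dots,a_m,b_1,\dots,b_m$ independently and uniformly from $\mathbb F_q$. These will be the first coordinates of the $u_i$ and $v_j$. If either list has a repetition, complete all $2m$ vertices with independent uniform polynomials. Otherwise, draw independent uniform trivariate polynomials $\Phi,\Psi$ of degree less than $m$ in each variable, and independent uniform $C_i,R_j\in\mathcal P$. Set

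$$u_i=\big(a_i,\ \Psi(i,\cdot,\cdot),\ \Phi(\cdot,a_i,\cdot),\ C_i\big),\qquad v_j=\big(b_j,\ \Phi(j,\cdot,\cdot),\ R_j,\ \Psi(\cdot,\cdot,b_j)\big).$$

By interpolation, the restrictions of $\Phi$ or $\Psi$ to $m$ distinct values of one variable are independent and uniform. So each tuple is i.i.d. uniform.

When there is no repetition, $u_i\to v_j$ for all $i,j$ by construction. The pair $(u_i,v_j)$ is linked only if $\Phi(j',a_i,b_j)=\Psi(i',a_i,b_j)$ for some $i',j'\in I$. The pair $(v_j,u_i)$ is linked only if $R_j(j',a_i)=C_i(i',b_j)$ for some $i',j'\in I$. Each of these $2m^4$ equalities has probability $1/q$, and a repetition has probability at most $m^2/q$. The total failure probability is at most $3m^4/q\le1/m$. ∎

### A.4 Proof of Proposition 5

As in Shearer (1985), we build the process from a random stable set. Let $S$ be uniform among the stable sets of $G$, including the empty set. There are at most $1+n+\binom n2\le\max(2,n^2)\le2^d$ of them. Put $\zeta_v=1$ if $v\in S$. Let $\zeta_v$ be a fresh fair bit if $v$ has a neighbor in $S$, and put $\zeta_v=0$ otherwise.

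Fix $v$, and condition on $S\setminus\{v\}$ and on the fresh bits of the other vertices. This determines $\zeta_u$ for every $u$ at distance at least two from $v$. If $S\setminus\{v\}$ contains a neighbor of $v$, then $\zeta_v$ is a fresh bit. Otherwise $v\in S$ with conditional probability $1/2$. In both cases $\zeta_v$ is conditionally fair.

Let $Z_v\in\{0,1\}^{2^d}$ collect $2^d$ independent copies of this process, and let $\ell(w,z)=z_w$. The class has VC dimension at most $d$, the sample is $G$-centered, and every population loss is $1/2$. With probability at least $1-1/e$, some copy has $S=\emptyset$ and hence zero empirical loss. So $\mathbb E\Gamma\ge(1-1/e)/2>0.3$. ∎

### A.5 Proof of Proposition 6

Each example will reveal the labels of its neighbors, like the side information in index coding (Bar-Yossef et al., 2011). A random translation makes the marginals equal.

Fix $G$. Let $N(v)$ be the set of neighbors of $v$, and let $N[v]=N(v)\cup\{v\}$. Let $\mathcal X$ be the vector space over $\mathbb F_3$ with basis

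$$E=\big\{e_{v,b}:v\in V,\ b\in\{0,1\}^{N(v)}\big\}.$$

A nonzero difference of two basis vectors determines both of them. Hence distinct translates of $E$ share at most one point. For $a\in\mathcal X$ and $y\in\{0,1\}^V$, put $x_v(a,y)=a+e_{v,\,y|_{N(v)}}$. Let $h_{a,y}$ be the classifier whose positive set is $\{x_v(a,y):y_v=1\}$, and use the zero-one loss.

*The sample.* Draw $(a,y)$ uniformly and set $Z_v=(x_v(a,y),y_v)$. Each $Z_v$ is uniform on $\mathcal X\times\{0,1\}$, so every classifier has population loss $1/2$. Neither $x_v(a,y)$ nor any $Z_u$ with $u\notin N[v]$ depends on $y_v$. Every loss at $v$ is therefore a fair bit given $\mathcal F_{v,2}$, and the sample is $G$-centered. The classifier $h_{a,y}$ makes no training error, so $\Gamma=1/2$.

*The VC dimension.* Suppose that $s=2t+1$ points are shattered. Some $h_{a,y}$ is positive on all of them. So they are the points $x_{v_i}(a,y)$ for distinct $v_1,\dots,v_s$ with $y_{v_i}=1$.

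Fix $i$, and take $h_{a',y'}$ positive on all but the $i$-th point. Since $s-1\ge2$, we have $a'=a$. Now $h_{a,y'}$ is positive at $x_{v_j}(a,y)$ exactly when $y'$ and $y$ agree on $N[v_j]$. They must therefore differ at some vertex

$$u_i\in N[v_i]\setminus\bigcup_{j\ne i}N[v_j].$$

The $u_i$ are distinct. The sets $\{u_1,\dots,u_t\}$ and $\{v_{t+1},\dots,v_{2t}\}$ are disjoint and have no edge of $G$ between them. This gives a $K_{t,t}$ in $\overline G$, a contradiction.

Finally, take the disjoint union of these domains over the countably many admissible graphs, and extend each classifier by zero. A shattered set lies within one domain, so the resulting class still has VC dimension at most $2t$. ∎

### A.6 Proof of Theorem 4

We use an orthogonality graph of the kind studied by Parsons (1976). The sample exploits its low rank over $\mathbb F_q$, in the spirit of Haemers (1979).

Let $V$ consist of the points $[p]$ of the projective plane over $\mathbb F_q$ for which $p\cdot p$ is a non-square. These are either the interior or the exterior points of the conic $p\cdot p=0$, so $n=q(q\pm1)/2$. Fix representatives $p_v\in\mathbb F_q^3$, and join $u$ and $v$ in $\overline G$ when $p_u\cdot p_v=0$. The Gram determinant of three vectors in $\mathbb F_q^3$ is a square, while a product of three non-squares is not. Hence $\overline G$ is triangle-free.

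(a) Let $M$ be the zero-one orthogonality matrix on all $q^2+q+1$ points. It has row sums $q+1$ and satisfies $M^2=q\,\mathrm{Id}+J$. Thus $\|M-\beta J\|=\sqrt q$ for $\beta=(q+1)/(q^2+q+1)\ge1/(q+1)$. Applying (2) to the principal submatrix on $V$ gives the bound

$$\frac{2\sqrt q\,(q+1)}{q(q-1)}\le\frac4{\sqrt q}.$$

(b) Take the indicators of linear hyperplanes of $\mathbb F_q^5$. A set is shattered exactly when it is linearly independent and lies in a hyperplane, so the VC dimension is four.

Fix matrices $B_0,B_1\in\mathbb F_q^{5\times4}$. Draw $R\in\mathbb F_q^{4\times3}$ uniformly, draw independent fair labels $Y_v$, and set

$$Z_v=(B_{Y_v}Rp_v,\ Y_v).$$

The common marginal is the law of $(B_Y\xi,Y)$, where $Y$ is fair and $\xi$ is independent and uniform on $\mathbb F_q^4$.

We check that $G$ is a dependency graph. Consider two disjoint nonempty vertex sets with no edge of $G$ between them. Two distinct projective points have only one common orthogonal point, so one of the sets is a singleton $\{v\}$. The vectors of the other lie in $p_v^\perp$, which does not contain $p_v$. Hence $Rp_v$ is independent of their images under $R$, as required.

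Now draw $B_0$ and $B_1$ independently and uniformly. Condition on $R$, on the training labels, and on the restrictions of $B_0$ and $B_1$ to the range of $R$. This determines the training set. For a test example, $\xi$ lies outside that range with probability at least $1-1/q$. In that case, $B_Y\xi$ is conditionally uniform on $\mathbb F_q^5$ for either value of $Y$. Every algorithm therefore has expected risk at least $\frac12(1-1/q)$.

On the other hand, choose a hyperplane containing the range of $B_1$, as a function of $B_1$ alone. It errs only when $Y=0$ and $B_0\xi$ falls inside it, which has probability at most $\frac12(q^{-4}+q^{-1})\le1/q$. The excess risk, averaged over $(B_0,B_1)$, is thus at least $1/2-2/q$. Some fixed pair $(B_0,B_1)$ attains at least this value. ∎
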